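# SQUARE-ROOT DECOMPOSITION BIAS IN SUBTEAM POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Splitting a large cooperative team into subteams keeps the joint policy small, but neglects the interactions between subteams. When these interactions have size $\Delta$ in units of value, Chen et al. (2026) bound the resulting bias of log barrier policy gradient with $K$ subteams by $2K\Delta$. We show that the barrier itself can cancel most of this bias. An annealed variant of their method has bias at most $2\Gamma\Delta$, where $\Gamma\le K$ always and $\Gamma=O(\sqrt K)$ when subteams have boundedly many actions. The guarantee holds from every state and needs no knowledge of $\Delta$. Its iteration bound involves neither a distribution mismatch coefficient nor the number of joint actions. We also determine, up to absolute constants, the smallest bias attainable by any algorithm with a given large budget of exact linear queries, a model that covers exact policy gradients. For bounded subteams and a large polynomial budget, it is $\Theta(\sqrt{K/\log K})\,\Delta$.

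## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning (MARL), the number of joint actions is exponential in the number of agents. Independent policies avoid this growth but can settle into poor equilibria. Subteams offer a compromise: the members of each subteam correlate their actions through a Bayesian network (BN), and different subteams act independently.

Chen et al. (2026) justify this design for games whose rewards and transitions are close to sums of subteam terms. Their main theorem shows that regularized policy gradient is near-optimal, up to a bias of $2K$ times the decomposition error. The guarantee is therefore informative only when the relative error is below about $1/K$. Moreover, its iteration bound is quadratic in the number of joint actions.

The factor $K$ looks unavoidable, because some equilibria really are that poor. However, stationary points of the regularized objective have more structure than equilibria. If an action is played rarely, the barrier certifies that its advantage is very negative. If it is played often, independence across subteams limits how much the error can distort it. Our contributions build on this observation:

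- As a warm-up, we show that the *unchanged* algorithm of Chen et al. (2026), with a different regularization weight, has bias of order $\sqrt K\Delta$ for bounded subteams, up to state distribution factors (Theorem 1).
- Our main result removes these factors with an annealed barrier and a monotone critic. It replaces $K$ by a quantity $\Gamma\le K$ and also improves the iteration bound (Theorem 2). The order of $\Gamma$ is tight for this method, for all subteam sizes (Proposition 1).
- Finally, we prove matching upper and lower bounds on the bias of arbitrary query-limited algorithms (Theorem 3). They show that Theorem 2 is optimal up to a logarithmic factor, and that linear programming recovers that factor.

## 2 RELATED WORK

**Correlated policies and decomposable games.** Chen & Zhang (2023) prove asymptotic convergence of BN policy gradient. Chen et al. (2026), the work closest to ours, combine the log barrier analysis of Agarwal et al. (2021) with a decomposability condition related to that of Dou et al. (2022). We keep their model and policy class. Wang et al. (2026) bound the loss from solving a known model in which cross-team rewards are deleted. In our setting the learner is not given the decomposed model.

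**Misspecified linear models.** With $d$ features, regression on an optimal design amplifies a uniform approximation error by $O(\sqrt d)$, and this is nearly tight for worst-case features (Du et al., 2020; Lattimore et al., 2020). Weisz et al. (2022) obtain a linear dependence on the horizon through cautious statewise updates, an idea we also use. Tkachuk et al. (2023) treat additive multi-agent features. Applied state by state, optimal designs give regression-based planners a factor $\sqrt D$, where $D$ is the total number of subteam actions. These results do not cover gradient ascent on the subteam objective. Our $\Gamma$ is at most $1+\sqrt D$ and can be exponentially smaller, and Theorem 3 improves on $\sqrt D$ even for binary agents. Lattimore et al. (2020) also give a feature-dependent characterization for estimation, and note that they lack a corresponding lower bound for maximization. Theorem 3 gives matching bounds for maximization with subteam features.

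**Barriers and inverse gap weighting.** Offsetting an estimation error by a negative inverse-probability term is a known idea in contextual bandits (Abe & Long, 1999; Foster & Rakhlin, 2020; Foster et al., 2020). There the action distribution is computed from a regression estimate. We find the same mechanism at every approximate stationary point of a nonconcave BN objective.

**Approximately modular functions.** Chierichetti et al. (2015) and Feige et al. (2017) learn a nearly additive function of $K$ bits with error amplification $O(\sqrt K)$. The former also prove a lower bound for point queries that matches up to a logarithmic factor. Our lower bound concerns optimization, arbitrary action sets and arbitrary linear queries. It combines a hidden-optimum construction in that tradition with the adaptive sensing argument of Arias-Castro et al. (2013). The binary case of our sampling lemma (Lemma 5) is essentially known from the theory of random polytopes (Giannopoulos & Hartzoulaki, 2002; Litvak et al., 2005).

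## 3 PRELIMINARIES

A cooperative Markov game has $N$ agents, a finite state space $\mathcal S$, and a finite joint action space $\mathcal A=\prod_i\mathcal A^i$ with $|\mathcal A^i|\ge2$. It has transitions $P$, a common reward $r\in[0,1]$, an initial distribution $\mu$ and a discount $\gamma\in(0,1)$. Write $H:=1/(1-\gamma)$.

A stationary policy $\pi$ has value functions $V_\pi,Q_\pi\in[0,H]$ and normalized visitation measure $d^\pi(s):=H^{-1}\sum_t\gamma^t\Pr^\pi_\mu(s_t=s)$. Let $\pi^*$ be an optimal policy with value $V_*$, and let $\mathrm{subopt}(\pi):=V_*(\mu)-V_\pi(\mu)$.

The agents are partitioned into subteams $\mathcal C_1,\dots,\mathcal C_K$. Each subteam is ordered, and the parents $\mathcal P^i$ of agent $i$ are its predecessors in its own subteam. These are exactly the graphs allowed by Assumption 3 of Chen et al. (2026). The tabular softmax BN policy is
$$\pi_\theta(a|s)=\prod_i\pi^i_\theta(a^i|s,a^{\mathcal P^i}),\qquad \pi_\theta^i(a^i|s,a^{\mathcal P^i})\propto\exp\theta^i(s,a^{\mathcal P^i},a^i).$$

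**Shorthand notations.** Subteam $k$ has joint action $a_k\in\mathcal A_k:=\prod_{i\in\mathcal C_k}\mathcal A^i$. We set
$$A_k:=|\mathcal A_k|,\qquad A:=\max_kA_k,\qquad D:=\sum_kA_k,\qquad m:=\max_k|\mathcal C_k|.$$
The uniform distributions on $\mathcal A_k$ and $\mathcal A$ are $U_k$ and $U$, and $\theta(s)$ is the block of parameters at state $s$. A function on $\mathcal A$ is *additive* if it has the form $\sum_kh^k(a_k)$. It is *$\delta$-additive* if it is within $\delta$ of an additive function in the sup norm.

**Definition 1** (Decomposition error). *Following Chen et al. (2026), fix any real-valued functions $P^k,r^k,\epsilon_P,\epsilon_r$ with*
$$P(s'|s,a)=\sum_kP^k(s'|s,a_k)+\epsilon_P(s'|s,a),\qquad r(s,a)=\sum_kr^k(s,a_k)+\epsilon_r(s,a).$$
*The decomposition error is $\Delta:=H\delta$, where*
$$\delta:=\|\epsilon_r\|_\infty+\gamma H\max_{s,a}\sum_{s'}|\epsilon_P(s'|s,a)|.$$

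Since $Q_\pi=r+\gamma PV_\pi$, the function $Q_\pi(s,\cdot)$ is $\delta$-additive for all $\pi$ and $s$. Our upper bounds use no other property of the decomposition.

Chen et al. (2026) add to $V_{\pi_\theta}(\mu)$ a log barrier for each agent, averaged uniformly over states and parent actions. By the chain rule for KL divergence, their objective and update are
$$L_\lambda(\theta)=V_{\pi_\theta}(\mu)-\frac{\lambda}{|\mathcal S|}\sum_{s,k}\mathrm{KL}\big(U_k\,\|\,\pi_\theta^{\mathcal C_k}(\cdot|s)\big),\qquad \theta_{t+1}=\theta_t+\eta\nabla L_\lambda(\theta_t),\quad\theta_0=0,\tag{1}$$
where $\pi_\theta^{\mathcal C_k}$ is the action distribution of subteam $k$. They assume that $d^\pi>0$ for all $\pi$, and set $M:=\max_{\pi,\pi'}\|d^\pi/d^{\pi'}\|_\infty$ and $g:=\sum_k(2^{|\mathcal C_k|}-1)$. For suitable $\lambda$ and $\eta$, their Theorem 2 gives
$$\min_{t\le T}\mathrm{subopt}(\pi_{\theta_t})\le\epsilon+2K\bar\Delta\quad\text{with}\quad T=O\!\left(\frac{NM^2|\mathcal S|^2|\mathcal A|^2\max_i|\mathcal A^i|^2g^2H^4}{\epsilon^2}\right).\tag{2}$$
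Here $\bar\Delta:=H\|\epsilon_r\|_\infty+\gamma H^2|\mathcal S|\|\epsilon_P\|_\infty\ge\Delta$. As in that work, all gradients and values below are exact.

## 4 WARM-UP: SQUARE-ROOT BIAS OF LOG BARRIER GRADIENT ASCENT

The equilibrium property alone cannot improve (2). Take one state, $K\ge3$ binary singleton subteams, and $r(a)=\delta\,|\sum_ka_k-1|$ with $\delta\le1/K$. This reward is within $\delta$ of $\delta\sum_ka_k$. The all-zero action is a strict equilibrium, and its suboptimality is $(K-2)\Delta$.

We therefore examine the barrier more closely, starting at a single state. A parameter block $\vartheta$ induces a distribution $p=p_1\otimes\dots\otimes p_K$ on $\mathcal A$. For $f:\mathcal A\to\mathbb R$ and positive weights $\tau=(\tau_k)_k$, define
$$F(\vartheta;f,\tau):=\mathbb E_pf-\sum_k\tau_k\,\mathrm{KL}(U_k\|p_k),\qquad f_k(b):=\mathbb E_p[f\mid a_k=b]-\mathbb E_pf.$$
We call $\vartheta$ *nearly stationary* if
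$$\|\nabla F(\vartheta;f,\tau)\|_2\le\min_k\frac{\tau_k}{2\sqrt m\,A_k}.$$

**Lemma 1** (Proof in A.2). *If $\vartheta$ is nearly stationary, then for all $k$ and $b\in\mathcal A_k$,*
$$f_k(b)\le\tau_k-\frac{\tau_k}{2A_k\,p_k(b)}.$$

The usual log barrier analysis discards the negative term. We use it to absorb the decomposition error.

**Lemma 2** (Proof in A.3). *Suppose $f$ is $\delta$-additive and $\vartheta$ is nearly stationary. Then for every $J\subsetneq[K]$,*
$$\max_af(a)-\mathbb E_pf\le\sum_k\tau_k+\min\left\{2K\delta,\ \ 2(|J|+1)\delta+\frac{\delta^2}{2}\max_{k\notin J}\frac{A_k}{\tau_k}\right\}.$$

We now apply this at every state. Let $W:=|\mathcal S|\sup_\pi\sum_sd^{\pi^*}(s)d^\pi(s)$, which is at most $|\mathcal S|$.

**Theorem 1** (Proof in A.4). *Assume $d^\pi>0$ for all $\pi$. Run (1) with any $\lambda>0$ and $0<\eta\le2/(H^2+\lambda/|\mathcal S|)$. All but at most $8mA^2|\mathcal S|^2H/(\eta\lambda^2)$ iterates satisfy*
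$$\mathrm{subopt}(\pi_{\theta_t})\le KM\lambda+\min\left\{2K\Delta,\ \ 2\Delta+\frac{AW\Delta^2}{2\lambda}\right\}.$$
*In particular, let $\epsilon\in(0,H]$, take $\lambda=\frac{\epsilon}{KM}+\Delta\sqrt{\frac{AW}{2KM}}$, and use the largest allowed stepsize. Then all but at most $8mA^2K^2M^2|\mathcal S|^2H^3/\epsilon^2$ iterates satisfy*
$$\mathrm{subopt}(\pi_{\theta_t})\le\epsilon+\big(2+\sqrt{2MWAK}\big)\Delta.$$

The choice $\lambda=\epsilon/(KM)$ instead gives $\epsilon+2K\Delta$ with the same count, which recovers (2). The square-root bound comes from keeping $\lambda$ bounded away from zero as $\epsilon\to0$.

## 5 CONVERGENCE TO NEAR-OPTIMALITY VIA AN ANNEALED BARRIER

Theorem 1 has three drawbacks. The effective barrier weight varies with $d^\pi(s)$, which produces $M$ and $W$. A single large subteam inflates $A$. Finally, the tuning requires $\Delta$. We now remove all three.

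**Definition 2** (Effective number of subteams). *With $D_J:=\sum_{k\notin J}A_k$, let*
$$\Gamma:=\min\Big\{K,\ \min_{J\subsetneq[K]}\big(1+|J|+\sqrt{D_J}\big)\Big\}.$$

Thus $\Gamma\le\min\{K,1+\sqrt D\}$, and $\Gamma$ can be far below both terms. For example, take binary agents forming one subteam of size $N/2$ and $N/2$ singletons. Then $K>N/2$ and $\sqrt D>2^{N/4}$, while $\Gamma\le2+\sqrt N$.

Fix a set $J$ attaining the inner minimum; it can be found by sorting the $A_k$. Define weights that sum to one by
$$w_k:=\frac1{4K}+\frac{3A_k}{4D_J}\mathbf 1[k\notin J].$$
The algorithm runs in phases $j=0,1,\dots$. Phase $j$ has barrier strength $\lambda_j:=2^{-j}H$ and lasts
$$T_j:=\min\{Rn_j,\ |\mathcal S|n_j+R\}\ \text{ steps},\qquad R:=\lceil2H\rceil,\quad n_j:=128\,mK^2A^2\,4^j.$$

We maintain an actor $\theta_t$ and an *incumbent* BN policy $\bar\pi_t$, which supplies the critic and is the output. Start with $\theta_0=0$ and $\bar\pi_0=\pi_{\theta_0}$, and write $\pi_t:=\pi_{\theta_t}$. At a step $t$ in phase $j$, update every state by
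$$\theta_{t+1}(s)=\theta_t(s)+\tfrac1H\nabla F\big(\theta_t(s);\,Q_{\bar\pi_t}(s,\cdot),\,\lambda_jw\big),\tag{3}$$
$$\bar\pi_{t+1}(\cdot|s)=\begin{cases}\pi_t(\cdot|s)&\text{if }\ \mathbb E_{a\sim\pi_t(\cdot|s)}Q_{\bar\pi_t}(s,a)>V_{\bar\pi_t}(s),\\ \bar\pi_t(\cdot|s)&\text{otherwise.}\end{cases}\tag{4}$$
Each step uses one policy evaluation and one gradient. Neither $\epsilon$ nor $\Delta$ is an input.

Rule (4) allows different states to make progress at different times. Let $E_t:=\|V_*-V_{\bar\pi_t}\|_\infty$.

**Lemma 3** (Proof in A.5). *Apply (4) to any sequence of policies $\pi_t$. Then $V_{\bar\pi_t}$ and $Q_{\bar\pi_t}$ are pointwise nondecreasing in $t$. Suppose further that for every state $s$, some $t\in[t_0,t_1)$ satisfies*
$$\max_aQ_{\bar\pi_t}(s,a)-\mathbb E_{a\sim\pi_t(\cdot|s)}Q_{\bar\pi_t}(s,a)\le B.$$
*Then $E_{t_1}\le\gamma E_{t_0}+B$.*

**Theorem 2** (Proof in A.6). *There is an absolute constant $C$ such that, for every game and every $\epsilon\in(0,H]$, updates (3)–(4) satisfy*
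$$\max_s\big(V_*(s)-V_{\bar\pi_t}(s)\big)\le\epsilon+2\Gamma\Delta\tag{5}$$
*for all*
$$t\ge C\,\frac{\min\{H,|\mathcal S|\}\;mK^2A^2H^4}{\epsilon^2}.\tag{6}$$

Since $\Gamma\le K$ and $\Delta\le\bar\Delta$, the bias in (5) never exceeds that in (2). For bounded $A$ it is smaller by a factor of order $\sqrt K$. Since $m\le N$, $K\le g$ and $A\le|\mathcal A|$, the iteration bound is also never worse, up to an absolute constant. For bounded $A$ it is quadratic in $N$, whereas the bound in (2) is exponential in $N$. No assumption on state visitation is needed.

**Proof sketch.** *1) A monotone objective:* The critic only increases and the barrier only weakens. Hence the objective at each state never decreases, and the squared gradient norms are summable. *2) One-state improvement:* Each state therefore has many nearly stationary steps in every phase, and Lemma 2 applies at those steps. *3) Propagation:* Lemma 3 turns these bounds into a value guarantee. *4) Adaptation:* Some phase has $\lambda_j$ close to $\delta\sqrt{D_J}$, which balances the terms of Lemma 2. The incumbent retains the value reached in that phase.

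The order of the bias in (5) cannot be improved for these methods.

**Proposition 1** (Proof in A.7). *For any subteam sizes and any $0<\Delta\le H/(6K)$, there is a one-state game with decomposition error at most $\Delta$ on which every iterate of (3)–(4) has suboptimality at least $(\Gamma/6-2)\Delta$. The same holds for (1), with any $\lambda$ and $\eta$.*

## 6 THE OPTIMAL BIAS UNDER A QUERY BUDGET

Proposition 1 exploits the uniform initialization, so it leaves open what other algorithms can achieve. We now allow any randomized adaptive algorithm that knows everything except $r$, $P$ and their decomposition. A *query* returns the exact value of an arbitrary linear functional of the tables $(r,P)$. The output may be any stationary joint policy, including a fully correlated one.

This model covers exact policy gradient. Indeed, $\nabla L_\lambda(\theta)$ is determined by the expectations of $r(s,a)$ and $P(s'|s,a)$ under $\pi_\theta(\cdot|s)$, conditioned on each event $a_k=b$. So one step of (1), and likewise one step of (3)–(4), costs $O(|\mathcal S|^2D)$ queries.

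For $\ell>0$, let $\Lambda_\ell$ be the unique positive solution of
$$\sum_{k=1}^K\log\Big(1+\frac{A_k}{\Lambda_\ell}\Big)=\ell\,\Lambda_\ell.\tag{7}$$

**Theorem 3** (Proof in A.8 and A.9).

*(i) Let $\ell\ge\log D$ and $\epsilon\in(0,H]$. There is an algorithm that does not know $\Delta$, makes $O\big(|\mathcal S|(|\mathcal S|+e^{6\ell})H\log(2H/\epsilon)\big)$ queries, and with probability at least $0.99$ returns a deterministic policy $\pi$ with*
$$\|V_*-V_\pi\|_\infty\le\epsilon+18\max\{1,\Lambda_\ell\}\,\Delta.$$
*It solves only linear systems and linear programs, of dimensions polynomial in $|\mathcal S|$ and $e^\ell$.*

*(ii) Let $q\ge1$ and $\ell=\log(10qD)$. Suppose $\Lambda_\ell\ge28$ and $0<\Delta\le\gamma H/\Lambda_\ell$. For every algorithm making at most $q$ queries, there is a game with at most two states, uniform $\mu$ and decomposition error at most $\Delta$ on which, with probability at least $3/4$, the output $\pi$ satisfies*
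$$\mathrm{subopt}(\pi)\ge\Lambda_\ell\,\Delta/320.$$
*The game can be chosen with $\epsilon_P=0$, or alternatively with $\epsilon_r=0$.*

The two parts match. By (7), $\Lambda_\ell$ decreases in $\ell$ while $\ell\Lambda_\ell$ increases, so $\Lambda_\ell\le\Lambda_{\ell/c}\le c\Lambda_\ell$ for $c\ge1$. Suppose $q\ge(C|\mathcal S|DH\log(2H/\epsilon))^{12}$ for a large constant $C$. Then (i) with $\ell=\frac1{12}\log q$ fits within $q$ queries, and $\log(10qD)\le2\log q$. In the range of (ii), the optimal worst-case bias is therefore
$$\Theta(\Lambda_{\log q}\,\Delta).$$

If all $A_k=A$ and $A\ell\le K$, then (7) gives $\frac12\sqrt{KA/\ell}\le\Lambda_\ell\le\sqrt{KA/\ell}$. For bounded subteams and a large polynomial budget, the optimal bias is thus $\Theta(\sqrt{K/\log K})\Delta$, and Theorem 2 is within a factor $O(\sqrt{\log K})$ of it.

For general sizes and $\ell\ge1$, take $J=\{k:A_k>\Lambda_\ell\}$. Equation (7) gives $|J|\le\ell\Lambda_\ell/\log2$ and $D_J\le\ell\Lambda_\ell^2/\log 2$. Hence $\Gamma\le1+3\ell\Lambda_\ell$, so Theorem 2 loses at most a logarithmic factor.

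## 7 CONCLUSION

The log barrier protects subteam policy gradient against interactions that its policy class ignores. At the right strength, it reduces the amplification of the decomposition error from $K$ to $\Gamma$, and no query-efficient algorithm does better by more than a logarithmic factor. Our results assume tabular policies and exact evaluation. The bound free of distribution factors is proved for (3)–(4), not for the original update (1). Sampled gradients and state-dependent subteams are natural next steps.

# A PROOFS

We repeatedly use the ascent inequality: on a $\beta$-smooth function, a gradient step of size $\eta\le1/\beta$ gains at least $\eta/2$ times the squared gradient norm.

## A.1 THE SMOOTHNESS BOUND

**Lemma 4.** *If $0\le f\le H$, then $F(\cdot;f,\tau)$ is $\frac12(H+\max_k\tau_k)$-smooth. The objective $L_\lambda$ is $\frac12(H^2+\lambda/|\mathcal S|)$-smooth.*

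*Proof.* We use orthogonality of score increments, as Yuan et al. (2022) do for one agent. Fix a unit direction $v$. For agent $i$ and context $c=(s,a^{\mathcal P^i})$, let $\sigma_i^2(c)$ be the variance of $v^i(c,\cdot)$ under $\pi^i(\cdot|c)$. Then
$$\partial_v\log\pi^i(a^i|c)=v^i(c,a^i)-\mathbb E_{\pi^i(\cdot|c)}v^i(c,\cdot),\qquad\partial_v^2\log\pi^i(a^i|c)=-\sigma_i^2(c).$$
A variance is at most a quarter of the squared range, so $\sigma_i^2(c)\le\frac12\|v^i(c,\cdot)\|_2^2$.

Consider a trajectory of $t+1$ steps, with actions revealed in topological order. Let $Y$ be the sum of the first derivatives above along the trajectory, and let $\Sigma$ be the sum of the variances. The second derivative of the trajectory's probability equals that probability times $Y^2-\Sigma$.

The terms of $Y$ are martingale differences, so $\mathbb EY^2=\mathbb E\Sigma\le(t+1)/2$. For a function $\varphi\in[0,c]$ of the trajectory, both $\mathbb E[\varphi Y^2]$ and $\mathbb E[\varphi\Sigma]$ lie in $[0,c(t+1)/2]$. Hence $|\partial_v^2\mathbb E\varphi|\le c(t+1)/2$. This gives
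$$|\partial_v^2\mathbb E_pf|\le H/2,\qquad|\partial_v^2V_{\pi_\theta}(\mu)|\le\sum_t\gamma^t(t+1)/2=H^2/2.$$

Finally, the second derivative of the KL term for $(s,k)$ is an average of sums $\sum_{i\in\mathcal C_k}\sigma_i^2$. It lies between zero and half the squared norm of the $(s,k)$ block of $v$. Summing over these disjoint blocks proves both claims. $\square$

## A.2 PROOF OF LEMMA 1

*Proof.* Fix $k$, and define
$$z(b):=p_k(b)\big(f_k(b)-\tau_k\big)+\tau_k/A_k.$$
Since $\sum_bp_k(b)f_k(b)=0$, we have $\sum_bz(b)=0$. Since $\sum_bp_k(b)\nabla\log p_k(b)=0$, the gradient of $F$ in the parameters of subteam $k$ is
$$\sum_bz(b)\,\nabla\log p_k(b).\tag{8}$$

These parameters are indexed by the nonempty prefixes $u$ of subteam actions. Let $u^-$ be $u$ without its last entry, and let $p_k(u|u^-)$ be the conditional probability of that entry. Let $z(u)$ be the sum of $z(b)$ over all $b$ extending $u$. Differentiating the softmax in (8) gives
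$$\frac{\partial F}{\partial\vartheta(u)}=z(u)-p_k(u|u^-)\,z(u^-).$$
Thus $|z(u)|\le|\partial F/\partial\vartheta(u)|+|z(u^-)|$, and $z(\emptyset)=0$. Summing over the at most $m$ nonempty prefixes of $b$ and applying Cauchy–Schwarz,
$$|z(b)|\le\sqrt m\,\|\nabla F\|_2\le\tau_k/(2A_k).$$
The claim follows from $f_k(b)=\tau_k+(z(b)-\tau_k/A_k)/p_k(b)$. $\square$

## A.3 PROOF OF LEMMA 2

*Proof.* Write $f=h+\xi$ with $h$ additive and $\|\xi\|_\infty\le\delta$. Define $h_k$ and $\xi_k$ in the same way as $f_k$, and fix $a\in\mathcal A$. Subteams are independent under $p$, so $h(a)-\mathbb E_ph=\sum_kh_k(a_k)$. Therefore
$$f(a)-\mathbb E_pf=\sum_kf_k(a_k)+\Big[\xi(a)-\mathbb E_p\xi-\sum_k\xi_k(a_k)\Big].\tag{9}$$
The bracket equals $\xi(a)+(K-1)\mathbb E_p\xi-\sum_k\mathbb E_p[\xi\mid a_k]$, which is at most $2K\delta$. Lemma 1 gives $f_k\le\tau_k$, and the first bound follows.

For the second bound, set
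$$\Phi:=\sum_{k\notin J}\frac1{p_k(a_k)},\qquad\sigma:=\min_{k\notin J}\frac{\tau_k}{A_k}.$$
Lemma 1 gives $\sum_kf_k(a_k)\le\sum_k\tau_k-\sigma\Phi/2$.

Draw $x\sim p$ and let $Y_k:=\mathbf 1[x_k=a_k]/p_k(a_k)-1$. These variables are independent and centered, with variance at most $1/p_k(a_k)$. Also $\xi_k(a_k)=\mathbb E[\xi(x)Y_k]$. By Cauchy–Schwarz,
$$\Big|\sum_{k\notin J}\xi_k(a_k)\Big|\le\delta\Big(\mathbb E\Big(\sum_{k\notin J}Y_k\Big)^2\Big)^{1/2}\le\delta\sqrt\Phi.$$
The other terms in the bracket of (9) total at most $2(|J|+1)\delta$. Finally, $\delta\sqrt\Phi-\sigma\Phi/2\le\delta^2/(2\sigma)$ for all $\Phi\ge0$. $\square$

## A.4 PROOF OF THEOREM 1

*Proof.* We have $L_\lambda(\theta_0)\ge0$ and $L_\lambda\le H$. By Lemma 4 and the ascent inequality, $\sum_t\|\nabla L_\lambda(\theta_t)\|_2^2\le2H/\eta$. Hence all but the stated number of iterates satisfy
$$\|\nabla L_\lambda(\theta_t)\|_2\le\frac{\lambda}{2\sqrt m\,A|\mathcal S|}.$$
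Fix such an iterate $\theta$, with policy $\pi$. The policy gradient theorem gives
$$\nabla_{\theta(s)}L_\lambda=Hd^\pi(s)\,\nabla F\big(\theta(s);Q_\pi(s,\cdot),\tau(s)\big),\qquad\tau_k(s):=\frac{\lambda}{H|\mathcal S|d^\pi(s)}.$$
So every block $\theta(s)$ is nearly stationary. The performance difference lemma (see Agarwal et al., 2021) gives
$$\mathrm{subopt}(\pi)\le H\sum_sd^{\pi^*}(s)\big(\max_aQ_\pi(s,a)-V_\pi(s)\big).$$
Apply Lemma 2 with $J=\emptyset$ at each state. The general bound follows from
$$H\sum_sd^{\pi^*}(s)\,K\tau_1(s)\le KM\lambda,\qquad H\sum_sd^{\pi^*}(s)\frac{A\delta^2}{2\tau_1(s)}\le\frac{AW\Delta^2}{2\lambda}.$$

For the particular $\lambda$, we have $KM\lambda+AW\Delta^2/(2\lambda)\le\epsilon+\sqrt{2MWAK}\,\Delta$. With the largest stepsize, the number of exceptions is at most $4mA^2|\mathcal S|^2H(H^2+\lambda/|\mathcal S|)/\lambda^2$. This decreases in $\lambda$. Evaluating it at $\epsilon/(KM)\le H^2$ gives the stated count. $\square$

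## A.5 PROOF OF LEMMA 3

*Proof.* Write $V_t=V_{\bar\pi_t}$ and $Q_t=Q_{\bar\pi_t}$. Let $\mathcal T$ be the Bellman operator of $\bar\pi_{t+1}$. By (4),
$$(\mathcal TV_t)(s)=\max\{V_t(s),\ \mathbb E_{\pi_t(\cdot|s)}Q_t(s,\cdot)\}\ge V_t(s).$$
Since $\mathcal T$ is monotone, $V_{t+1}=\lim_n\mathcal T^nV_t\ge\mathcal TV_t\ge V_t$. Consequently $Q_{t+1}\ge Q_t$.

For a state $s$, take the step $t$ given by the hypothesis. Then
$$V_{t_1}(s)\ge V_{t+1}(s)\ge\max_aQ_t(s,a)-B\ge\max_aQ_{t_0}(s,a)-B\ge V_*(s)-\gamma E_{t_0}-B.\qquad\square$$

## A.6 PROOF OF THEOREM 2

*Proof.* **Counting bad steps.** Fix a state $s$, and let $F_t$ be the objective used at $s$ in step $t$. By Lemma 4 it is $H$-smooth. The critic is nondecreasing by Lemma 3, the barrier weights are nonincreasing, and KL divergence is nonnegative. Therefore
$$F_{t+1}(\theta_{t+1}(s))\ge F_t(\theta_{t+1}(s))\ge F_t(\theta_t(s))+\tfrac1{2H}\|\nabla F_t(\theta_t(s))\|_2^2.$$
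Since $F_0(0)\ge0$ and $F_t\le H$, the squared gradient norms at $s$ sum to at most $2H^2$.

Call a step *good for $s$* if $\theta_t(s)$ is nearly stationary for $F_t$, and *bad for $s$* otherwise. Because $w_k\ge1/(4K)$, a bad step in phase $j$ has gradient norm greater than $\lambda_j/(8\sqrt mKA)$. So phase $j$ has fewer than $n_j$ bad steps for $s$.

It follows that phase $j$ contains $R$ disjoint intervals, each containing a good step for every state. If $T_j=Rn_j$, take consecutive blocks of length $n_j$. If $T_j=|\mathcal S|n_j+R$, at least $R$ single steps are good for all states at once.

**Progress in one phase.** Let $x:=\delta\sqrt{D_J}$. For $k\notin J$ we have $A_k/(\lambda_jw_k)\le4D_J/(3\lambda_j)$. By Lemma 2, each of the $R$ intervals satisfies the hypothesis of Lemma 3 with $B=\lambda_j+c_j$, where
$$c_j:=\min\Big\{2K\delta,\ \ 2(|J|+1)\delta+\frac{2x^2}{3\lambda_j}\Big\}.$$
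Note that $c_j$ is nondecreasing in $j$. Let $u_j$ be the value of $E_t/H$ at the end of phase $j$, and let $\kappa:=\gamma^R\le e^{-2}<1/7$. Applying Lemma 3 $R$ times gives, for $j\ge1$,
$$u_j\le\kappa u_{j-1}+(1-\kappa)(\lambda_j+c_j).$$
We claim that
$$u_j\le\tfrac65\lambda_j+c_j.\tag{10}$$
This holds for $j=0$ because $u_0\le1\le\lambda_0$. For $j\ge1$, induction and $\lambda_{j-1}=2\lambda_j$ give $u_j\le c_j+(1+\frac75\kappa)\lambda_j$, which proves (10).

**Choosing the phase.** Let $j_*$ be the first phase with $\lambda_{j_*}\le\epsilon/(2H)$. By (10), $u_{j_*}\le\epsilon/H+2K\delta$. We next show that
$$u_{j_*}\le\epsilon/H+2(|J|+1)\delta+2x.\tag{11}$$
Put $\psi(\lambda):=\frac65\lambda+\frac{2x^2}{3\lambda}$, so that (10) gives $u_j\le2(|J|+1)\delta+\psi(\lambda_j)$. There are three cases.

- If $x\le\lambda_{j_*}$, then $\psi(\lambda_{j_*})\le2\lambda_{j_*}\le\epsilon/H$.
- If $x\ge H$, then $u_{j_*}\le1\le2x$.
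- Otherwise, some $j\le j_*$ has $\lambda_j\in[x/2,x]$. The convex function $\psi$ equals $\frac{29}{15}x$ and $\frac{28}{15}x$ at the endpoints of this interval, so $\psi(\lambda_j)\le2x$. Also $u_{j_*}\le u_j$ by Lemma 3.

This proves (11). The two bounds on $u_{j_*}$ give (5) at the end of phase $j_*$, and monotonicity extends it to all later steps.

**Counting iterations.** Minimality of $j_*$ gives $2^{j_*}\le4H^2/\epsilon$. Hence $\sum_{j\le j_*}n_j=O(mK^2A^2H^4/\epsilon^2)$. Moreover $R\le3H$, and $R(j_*+1)\le3H\,2^{j_*}\le12H^4/\epsilon^2$. Summing either expression in the definition of $T_j$ yields (6). $\square$

## A.7 PROOF OF PROPOSITION 1

*Proof.* All expectations are under $U$. Fix $b\in\mathcal A$ and put $\delta=\Delta/H\le1/(6K)$. For $I\subseteq[K]$ define
$$Z_I(a):=\sum_{k\in I}\big(A_k\mathbf 1[a_k=b_k]-1\big),\qquad Z:=Z_{[K]},\qquad y:=\mathbb E|Z|.$$
Let $\xi:=\delta\,\mathrm{sign}(Z)$, let $\xi_k(a_k):=\mathbb E[\xi\mid a_k]-\mathbb E\xi$, and set
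$$r(a):=\tfrac12+\sum_k\xi_k(a_k)-\xi(a).$$
This reward is $\delta$-additive. It lies in $[0,1]$ because $(2K+1)\delta\le\frac12$.

By construction, $\mathbb E[r\mid a_k]=\mathbb Er$ for every $k$. So (8) vanishes at $\theta=0$ for all barrier weights, and both algorithms stay at the uniform policy. Since $\sum_k\xi_k(b_k)=\mathbb E[\xi Z]=\delta y$, their suboptimality is at least
$$H(r(b)-\mathbb Er)\ge(y-2)\Delta.$$

It remains to show that $\Gamma\le6y$. By Jensen's inequality, $\mathbb E|Z_I|\le y$ for every $I$. Taking a singleton gives $y\ge1$. Let $J':=\{k:A_k\ge4y\}$.

Suppose that $|J'|>y$, and choose $I\subseteq J'$ with $|I|=\lfloor y\rfloor+1\le2y$. By a union bound, $Z_I=-|I|$ with probability at least $1/2$. Since $Z_I$ is centered, $\mathbb E|Z_I|\ge|I|>y$, a contradiction. So $|J'|\le y$. If $J'=[K]$, then $\Gamma\le K\le y$ and we are done.

Otherwise let $I=[K]\setminus J'$ and $\sigma^2:=\mathbb EZ_I^2=\sum_{k\in I}(A_k-1)$. The summands of $Z_I$ are bounded by $4y$, so $\mathbb EZ_I^4\le3\sigma^4+16y^2\sigma^2$. Hölder's inequality gives $\sigma^6\le(\mathbb E|Z_I|)^2\,\mathbb EZ_I^4$. Hence $\sigma^4\le3y^2\sigma^2+16y^4$, which forces $\sigma^2\le6y^2$. Therefore $D_{J'}\le2\sigma^2\le12y^2$, and $\Gamma\le1+y+\sqrt{12}\,y\le6y$. $\square$

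## A.8 PROOF OF THEOREM 3(i)

We use the net theorem (Blumer et al., 1989). Consider a class of subsets of a finite probability space, with VC dimension at most $D$, and let $\alpha\le1/2$. With probability at least $0.99$, a sample of $O(D\alpha^{-1}\log(1/\alpha))$ independent points meets every member of measure at least $\alpha$.

Additive functions form a vector space of dimension at most $D$. Hence the sets $\{h>0\}$, with $h$ additive, have VC dimension at most $D$. Take $\alpha=e^{-4\ell}/32$. Let $X\subseteq\mathcal A$ consist of such a sample from $U$, one fixed joint action, and all actions that differ from the fixed one in a single subteam. Since $\ell\ge\log D$, we have $|X|=O(e^{6\ell})$. Put $G:=\max\{1,\Lambda_\ell\}$.

**Lemma 5.** *With probability at least $0.99$, every additive $h$ satisfies*
$$\max_{\mathcal A}h-\min_{\mathcal A}h\le8G\max_X|h|.$$

*Proof.* Assume that the net property holds. By homogeneity, it suffices to show that $|h|\le1$ on $X$ implies $\max h-\min h\le8G$. The functions $h-1$ and $-h-1$ are additive, so the set $\mathcal B:=\{|h|>1\}$ has $U(\mathcal B)\le e^{-4\ell}/16$.

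Let $\rho=1/G$. For $a\in\mathcal A$, let $\nu_a$ be the product distribution whose $k$th coordinate equals $a_k$ with probability $\rho$ and is drawn from $U_k$ otherwise. Its $k$th marginal $\nu$ satisfies
$$\mathrm{KL}(\nu\|U_k)=(1-\rho)\,\mathbb E_{U_k}\log\frac{\nu}{U_k}+\rho\log(1-\rho+\rho A_k)\le\rho\log(1+\rho A_k),$$
because the first expectation is nonpositive. By (7), $\mathrm{KL}(\nu_a\|U)\le\ell$. Data processing gives $\nu_a(\mathcal B)\log(1/U(\mathcal B))\le\ell+\log2$ when $\mathcal B\neq\emptyset$. Hence $\nu_a(\mathcal B)\le1/4$.

Write $h=\sum_kh^k$ and $c_k:=\max h^k-\min h^k$. Then $\sum_kc_k=\max h-\min h$. The deterministic part of $X$ ensures that $c_k\le2$.

Let $a^+$ maximize $h$ and let $a^-$ minimize it. Couple $x^+\sim\nu_{a^+}$ and $x^-\sim\nu_{a^-}$ by using the same Bernoulli$(\rho)$ variables $\beta_k$ and the same uniform draws. Then
$$Y:=h(x^+)-h(x^-)=\sum_k\beta_kc_k.$$
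With probability at least $1/2$, neither point lies in $\mathcal B$, so $\Pr(Y\le2)\ge1/2$. On the other hand, $\mathrm{Var}\,Y\le2\,\mathbb EY$. If $\mathbb EY>8$, Chebyshev's inequality would give
$$\Pr(Y\le2)\le\frac{2\,\mathbb EY}{(\mathbb EY-2)^2}<\frac49.$$
Thus $\rho\sum_kc_k=\mathbb EY\le8$. $\square$

*Proof of Theorem 3(i).* Draw $X$ once, and start from any deterministic incumbent $\bar\pi_0$. In round $t$, compute $V_{\bar\pi_t}$ with $|\mathcal S|(|\mathcal S|+1)$ queries. Then, at each state $s$:

1. Query $f=Q_{\bar\pi_t}(s,\cdot)$ on $X$. Each value costs one query, since $V_{\bar\pi_t}$ is known.
2. Find by linear programming an additive $\hat f$ minimizing $\max_X|f-\hat f|$.
3. Maximize $\hat f$ one subteam at a time, obtaining $\hat a$. Query $f(\hat a)$, and apply (4) with $\pi_t(\cdot|s)$ the point mass at $\hat a$.

Let $h$ be additive with $\|f-h\|_\infty\le\delta$. Then $|h-\hat f|\le2\delta$ on $X$. On the event of Lemma 5, the range of $h-\hat f$ has length at most $16G\delta$. Since $\hat a$ maximizes $\hat f$, every $a$ satisfies
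$$f(a)-f(\hat a)\le2\delta+(h-\hat f)(a)-(h-\hat f)(\hat a)\le18G\delta.$$
Lemma 3 gives $E_{t+1}\le\gamma E_t+18G\delta$. After $\lceil H\log(H/\epsilon)\rceil$ rounds, $E_t\le\epsilon+18G\Delta$. Each round uses $O(|\mathcal S|(|\mathcal S|+|X|))$ queries. $\square$

## A.9 PROOF OF THEOREM 3(ii)

*Proof.* We hide the optimum behind a function that vanishes on almost all actions. An exact linear query could still detect this function, so we mask it with a small random combination of all its alternatives.

**The hidden functions.** Put $G=\Lambda_\ell$ and $\omega_k=\log(1+A_k/G)$, so that $\sum_k\omega_k=\ell G$. For $b\in\mathcal A$ define
$$Z_b(a):=\sum_k\omega_k\Big(\mathbf 1[a_k=b_k]-\frac1{A_k}\Big),\qquad h_b:=\mathrm{sign}(Z_b)\,(|Z_b|-4\ell)_+.$$
The function $Z_b$ is additive, and
$$\|h_b-Z_b\|_\infty\le4\ell,\qquad\|h_b\|_\infty\le\ell G,\qquad Z_b(b)\ge\ell G/2.\tag{12}$$

Fix $a$ and draw $b\sim U$. A Bernoulli$(p)$ variable $\beta$ satisfies $\log\mathbb Ee^{u(\beta-p)}\le p(e^u-1-u)$ for all real $u$. For $\omega\ge0$,
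$$e^{-\omega}-1+\omega\le e^\omega-1-\omega\le\omega(e^\omega-1).$$
Hence $\log\mathbb E_be^{\pm Z_b(a)}\le\sum_k\omega_k/G=\ell$. Using $u_+^2\le e^u$, we obtain
$$\mathbb E_b\,h_b(a)^2\le\mathbb E_b\,e^{|Z_b(a)|-4\ell}\le2e^{-3\ell}\qquad\text{for every }a.\tag{13}$$

**The mask.** Let $n=|\mathcal A|\le e^D$. For $y\in\mathbb R^{\mathcal A}$ define
$$\phi_y:=\sqrt{25q/n}\,\sum_{b'}y_{b'}h_{b'}.$$
Draw $\zeta\sim\mathcal N(0,I_n)$ and $b\sim U$ independently. Under the *null law*, set $y=\zeta$. Under the *planted law*, set $y=\zeta+\sqrt{n/(25q)}\,\mathbf e_b$, so that $\phi_y=\phi_\zeta+h_b$.

By (13) and $e^\ell=10qD$, each $\phi_\zeta(a)$ is a centered Gaussian with variance at most $50qe^{-3\ell}\le1/(20D)$. Since $\ell\ge1$, a union bound gives
$$\Pr(\|\phi_\zeta\|_\infty>\ell)\le2e^De^{-10D}<0.01.\tag{14}$$

**The games.** For a parameter $0<\alpha\le1/G$, set $f:=\frac12+\frac{\alpha}{5\ell}\phi_y$. Suppose $y$ is planted and $\|\phi_\zeta\|_\infty\le\ell$. Then (12) shows that $f$ is $\alpha$-additive and takes values in $[0,1]$. We use either of two games.

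- *Reward error.* There is one state, with $r=f$ and $\alpha=\Delta/H$. The value of an action distribution $p$ is $H\,\mathbb E_pf$.
- *Transition error.* State $s_0$ has reward $1$, and state $s_1$ is absorbing with reward $0$. Set $P(s_1|s_0,a)=(1-f(a))/H$ and $\alpha=\Delta/(2\gamma H)$. Here $\sum_{s'}|\epsilon_P(s'|s,a)|\le2\alpha/H$. Playing $p$ at $s_0$ gives
$$V(\mu)=\frac{H}{2\big(1+\gamma(1-\mathbb E_pf)\big)},$$
whose derivative with respect to $\mathbb E_pf$ is at least $\gamma H/8$.

In both games $\alpha\le1/G$, the decomposition error is at most $\Delta$, and $(r,P)$ is a fixed affine function of $y$. When $y$ does not define a valid game, answer queries by the same affine formula, and extend the algorithm arbitrarily within its budget.

**Indistinguishability.** Condition on the algorithm's internal randomness. Each query reveals one linear functional of $y$. Replace its direction by the normalized component orthogonal to the earlier directions, or by zero if that component vanishes. This does not change the information revealed. Call the resulting directions $v_1,\dots,v_q$.

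Given the past, the response $\langle v_j,y\rangle$ for $v_j\ne0$ has law $\mathcal N(0,1)$ under the null law. Given also $b$, it has law $\mathcal N(\sqrt{n/(25q)}\,v_j(b),1)$ under the planted law. Under the null law, $b$ is independent of the transcript. By the chain rule, the KL divergence between the two joint laws of $b$ and the transcript is
$$\mathrm{KL}(\text{null}\,\|\,\text{planted})=\frac{n}{50q}\,\mathbb E_{\rm null}\sum_{j=1}^q\frac1n\sum_{b}v_j(b)^2\le\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$.

**Conclusion.** Let $\hat p$ be the output action distribution at the state where actions matter. Under the null law, $\hat p$ is independent of $b$. Jensen's inequality, Markov's inequality and (13) give
$$\Pr\nolimits_{\rm null}(\mathbb E_{\hat p}h_b>\ell)\le2e^{-3\ell}/\ell^2<0.01.$$
Under the planted law this probability is below $0.11$. By (14) and averaging, there is a fixed pair $(b,\zeta)$ with $\|\phi_\zeta\|_\infty\le\ell$ such that $\mathbb E_{\hat p}h_b\le\ell$ with probability at least $3/4$ over the algorithm's randomness. This pair defines a valid game. On that event, (12) and $G\ge28$ give
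$$f(b)-\mathbb E_{\hat p}f\ge\frac{\alpha}{5\ell}\Big(\frac{\ell G}2-5\ell-2\ell\Big)\ge\frac{\alpha G}{20}.$$
The suboptimality is therefore at least $G\Delta/20$ in the first game. In the second it is at least $\frac{\gamma H}8\cdot\frac{\alpha G}{20}=G\Delta/320$. $\square$
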